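\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\fe}{\textsc{ForcedExp}}
\newcommand{\pacexp}{\textsc{PAC-Explore}}
\newcommand{\fmrl}{\textsc{Finite-Model-RL}}

\title{A Counting Argument for Forced Exploration and\\
Its Application to Lifelong Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setcounter{secnumdepth}{0}

\begin{abstract}
An agent that meets the same few environments repeatedly should need only to
recognize them, not to relearn them. Brunskill and Li (2015) made this precise
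for $T$ tasks chosen by an adversary from $C$ unknown Markov decision processes
(MDPs) with diameter $D$ and separation $\Gamma$: outside $O(\sqrt T)$ tasks,
forced exploration makes $\tilde O(CD/\Gamma^2)$ mistakes per task. We give a
short proof whose only imported estimate is Hoeffding's inequality. One counting
lemma bounds the time to discover an MDP, to explore it, and to recognize it. We
instantiate their meta-algorithm with a knockout tournament, which removes the
need for any single-task PAC-MDP theory. We also restore a $T$-independent term
and a factor in the task length, both of which occur in the original proof but
not in its statement.
\end{abstract}

\section{Introduction}

In lifelong reinforcement learning (RL), an agent solves many tasks in
succession and hopes that the early ones will make the later ones cheap. When
the tasks come from a small set of MDPs, the saving comes from recognizing an MDP
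seen before. The danger is that a new MDP can resemble an old one everywhere the
agent chooses to look.

\citet{BL15} answer this danger with forced exploration: task $t$ is explored in
full with probability $t^{-1/2}$. Their main result (their Theorem~4) bounds the
number of non-$\epsilon$-optimal steps in $T$ tasks of $H$ steps each, with
probability $1-\delta$, by
\begin{equation}\label{eq:original}
\tilde O\Big(\rho_0T+C\rho_3\sqrt T\ln\frac C\delta\Big),
\qquad \rho_0=\frac{CD}{\Gamma^2},\quad \rho_3=H.
\end{equation}
The original argument, which is the only one we know, has several layers. It
analyzes an online coupon-collector problem one type at a time. It takes the
exploration guarantee from \citet{GB15}, with the help of lemmas from two theses.
For recognition and learning it appeals to an adaptation of the analysis of
\fmrl\ \citep{BL13}, which in turn rests on the noisy-union algorithm and a
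generic PAC-MDP theorem.

We replace these layers with three observations. First, discovering, exploring
and recognizing are the same counting problem: each trial succeeds with
probability at least $p$, and only a limited number of successes are needed.
Second, to test one candidate MDP against another, it is enough to navigate with
the first candidate's model, because a failure to arrive refutes that candidate.
Third, every step can be counted as a mistake until the agent commits to a fixed
$\epsilon$-optimal policy. Thus the value of a changing policy is never analyzed.

Our statement differs from the printed one in three respects.
\begin{itemize}
\item The algorithm of \citet{BL15} is expressly a meta-algorithm with
replaceable single-task components. We keep its probing schedule, its exploration
routine and its novelty test, and supply our own finite-model routine. We claim
nothing about \fmrl\ itself, whose published bound is quadratic in $C$ and does
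not give $\rho_0$.
\item Case (c) of the original proof charges one single-task sample complexity
per MDP. This $T$-independent term is not shown in \eqref{eq:original}. We display
it, since without such a term no algorithm satisfies \eqref{eq:original}
uniformly in $\epsilon$ (Appendix~\ref{app:printed}).
\item We assume the task length required by their Lemma~6, on which their theorem
depends. Their list of assumptions prints it without a factor $D$.
\end{itemize}
As in the original, the adversary is adaptive and $C$ is unknown. The factor
$C\ln(C/\delta)$ improves to $C+\ln(1/\delta)$.

\paragraph{Related Work.}
The ingredients have close precedents. Charging undetected errors to the few that
random probing detects is the idea behind apple tasting \citep{HLL00}, and our
counting lemma is a standard exponential-supermartingale bound in the style of
\citet{F73}. Planning toward under-sampled states and comparing values in nearby
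models go back to \citet{KS02}. Our navigation lemma follows the analysis of
\pacexp\ by \citet{GB15}.

Pairwise elimination of models by squared error is used by \citet{BL13},
following \citet{LLWS11}. The closest relative of our tournament is the
identify-then-commit procedure of \citet{CHJLW22}, studied further by
\citet{MT24}. It assumes exactly known models and reaches an informative state by
cycling through the policies of all remaining candidates, so its cost is
quadratic in their number. Using one candidate's policy, with forfeit on a
time-out, makes the cost linear. Finally, \citet{NM23} also treat adversarial task
sequences, but they cluster in every episode and bound episodic regret.

\section{The Online Coupon-Collector Problem}

We begin with the game that \citet{BL15} introduced to model the discovery of new
tasks.

\subsection{Formulation}

In round $t=1,\dots,T$ the environment picks a hidden type $M_t$, and the learner
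probes or skips. A type is \emph{discovered} once it has been probed. Skipping
costs $\rho_0$ on a discovered type and $\rho_3$ on an undiscovered one. Probing
costs $\rho_1$ and $\rho_2$, respectively, where
$\rho_0<\rho_1\le\rho_2<\rho_3$. If $C^*$ distinct types occur, the \emph{regret}
is the total cost minus $\rho_2C^*+\rho_0(T-C^*)$. The environment may use any
information except the learner's present and future coin tosses, so $C^*$ may be
random.

\subsection{Forced Exploration}

The strategy \fe\ probes in round $t$ when an independent coin shows heads, which
has probability $t^{-\alpha}$ for a fixed $\alpha\in(0,1)$. Let $X$ count the
rounds whose type is undiscovered when the round starts, and let $Z$ count the
heads. The following is proved in Appendix~\ref{app:fe}.

\begin{theorem}\label{thm:fe}
The regret of \fe\ is at most $(\rho_3-\rho_0)X+(\rho_1-\rho_0)Z$. Here
$\E X\le T^\alpha\,\E C^*$ and $\E Z\le T^{1-\alpha}/(1-\alpha)$. For every
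$\lambda>0$, with probability at least $1-2e^{-\lambda}$,
\[
X\le 2T^\alpha(C^*+\lambda)\qquad\text{and}\qquad
Z\le\frac{2T^{1-\alpha}}{1-\alpha}+\lambda .
\]
\end{theorem}

For nonnegative costs this contains the expected-regret bound in Theorem~2 of
\citet{BL15}. At $\alpha=1/2$ it also gives their $O(\sqrt T)$ rate with high
probability. Their explicit high-probability formula omits the cost of the $Z$
probes; see Appendix~\ref{app:printed}.

\section{Application to Lifelong RL}

\subsection{Preliminaries}

Let $\Mset$ be an unknown set of $C$ MDPs that share $S$ states, $A$ actions and a
discount factor $\gamma$. Rewards lie in $[0,1]$, values are at most a known
$\vmax\ge1$, and each state--action pair has at most $N$ possible next states. The
\emph{outcome} of a step with next state $s'$ and reward $r$ is the vector
$(e_{s'},r)\in\mathbb R^{S+1}$. Its mean at the pair $(s,a)$ in $M$ is
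$\theta_M(s,a)$. A \emph{model} is a table of estimates of these means. Distances
are Euclidean unless marked otherwise.

Before task $t$, an adversary who sees the whole past picks $M_t\in\Mset$ and a
start state. The agent then acts for $H$ steps. A step is a \emph{mistake} if the
value of the agent's policy, given the history, is more than $\epsilon$ below the
optimal value of the current state. Values are infinite-horizon discounted values
in $M_t$, with the agent's rule for that task continued indefinitely.

Given a separation $\Gamma$ and a diameter $D$, defined below, we set
\begin{gather*}
\ell=\ln\frac{10SAT^2}{\delta},\qquad
\beta=\min\Big\{\frac\Gamma8,\frac1{18D}\Big\},\qquad
B=\frac{\vmax}{\epsilon(1-\gamma)},\qquad L=3D,\\
m=\Big\lfloor\frac{H}{48SAD}\Big\rfloor,\qquad
n=\Big\lceil\frac{72\ell}{\Gamma^2}\Big\rceil,\qquad
k=\Big\lceil\frac{36NB^2\ell}{m}\Big\rceil .
\end{gather*}
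A model $\hat\theta$ is \emph{accurate for $M$ at $(s,a)$} if
$\|\hat\theta(s,a)-\theta_M(s,a)\|_1\le\beta$. It is \emph{accurate for $M$} if
this holds at every pair.

\subsection{Cross-task Exploration}

All data are gathered by one primitive. An \emph{attempt} takes a nonempty set $U$
of states and a model defined outside $U$. Let $\tau\ge0$ be the hitting time of
$U$. The agent follows, for $\min\{\tau,L\}$ steps, a policy that maximizes the
expectation of $(1-\tau/L)_+$ in the model. If $\tau<L$, the attempt
\emph{succeeds}: the agent takes one chosen action and \emph{records} its outcome.
An attempt lasts at most $L$ steps.

\paragraph{Sweep.}
This is \pacexp\ with a time limit, started afresh on each call. Let $U$ be the
set of states having an action with fewer than $m$ recorded outcomes. Make an
attempt toward $U$, using the recorded means as the model and choosing a
least-recorded action on success. Update $U$ and repeat. Return the empirical
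model when $U$ is empty, or give up after $8SAm$ attempts. A sweep lasts at most
$24SADm\le H/2$ steps.

\paragraph{Library.}
The agent keeps a library of \emph{entries}. Each entry is a list of models
returned by sweeps, and the first of them is its \emph{reference}. To \emph{file} a
model, append it to an entry whose reference is within $\Gamma/2$ of it at every
pair. If there is no such entry, open a new one.

\paragraph{Knockout.}
The first entry starts as champion, and the others challenge it in turn. In a
duel, let $(s,a)$ be a pair at which the two references are farthest apart. Make
attempts toward $\{s\}$, using the champion's reference and choosing $a$ on
success, until $n$ new outcomes are recorded. If $8n$ attempts do not suffice, the
champion loses. Otherwise the entry whose reference at $(s,a)$ is nearer to the
mean outcome wins, with ties broken arbitrarily. The winner is the next champion,
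and the last champion is returned. A duel lasts at most $24Dn$ steps.

\begin{algorithm}[ht]
\caption{Forced exploration with a knockout}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Toss a coin that shows heads with probability $t^{-1/2}$.
\STATE On tails, run the knockout if the library is nonempty.
\IF{a knockout returned an entry holding at least $k$ models}
\STATE \emph{Commit}: for the rest of the task, follow an optimal stationary
policy of the average of that entry's first $k$ models.
\ELSE
\STATE Sweep, file the returned model if there is one, and finish the task with
any policy.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.}
Algorithm~\ref{alg:main} starts with an empty library and abandons any routine
that is interrupted by the end of a task. Only sweeps add data to the library. A
knockout run in an undiscovered MDP returns a wrong entry, but it cannot corrupt
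that entry.

\subsection{Sample-Complexity Analysis}

We make three assumptions, with $\Gamma$ and $D$ known.
\begin{enumerate}
\item Any two distinct $M,M'\in\Mset$ have
$\|\theta_M(s,a)-\theta_{M'}(s,a)\|>\Gamma$ at some pair. These distances never
exceed $\sqrt3$, so we take $0<\Gamma\le2$.
\item In each $M\in\Mset$, any state can be reached from any other in expected
time at most $D$. We round $D$ up to a positive integer.
\item $H\ge48SAD\lceil9N\ell/\beta^2\rceil$, a threshold of order
$SADN\ell\max\{\Gamma^{-2},D^2\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\rho_0=CD/\Gamma^2$, $\rho_3=H$ and $\zeta=SADNB^2$. With probability at
least $1-\delta$, the number of mistakes of Algorithm~\ref{alg:main} over all $T$
tasks is
\[
O\Big(\rho_0T\ell+\rho_3\sqrt T\Big(C+\ln\frac1\delta\Big)+C\zeta\ell\Big),
\]
with an absolute implied constant. The last term is absent when $k=1$.
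\end{theorem}

This gives \eqref{eq:original} as printed once $T\ge(\zeta/H)^2$. It does so for
all $T$ if $\Gamma\le4/B$, since then $k=1$. In general, $DB^2\le D^3+B^3$ implies
$\zeta\ell=O(H+SANB^3\ell)$. The part $CH$ is absorbed by the middle term. The
remainder is, up to logarithms, $C$ times the single-task sample complexity
$SANB^3$ used by \citet{BL13}, which is the charge made in the original proof.

The proof, in Appendix~\ref{app:llrl}, uses two lemmas. In both, probabilities are
conditional on the history when the routine starts, including $M_t$, and enough
steps are assumed to remain for the routine to end. The first serves sweeps and
duels alike. Call an attempt \emph{well guided} if its model is accurate for $M_t$
at all pairs whose state lies outside $U$.

\begin{lemma}\label{lem:attempt}
For an integer $w\ge\ell$, the probability that a routine makes $8w$ attempts, all
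well guided, with fewer than $w$ successes is at most $e^{-\ell}$.
\end{lemma}

The second says that an MDP in the library is recognized.

\begin{lemma}\label{lem:knockout}
Suppose the references are accurate for distinct members of $\Mset$, one of which
is $M_t$. Then the knockout returns the entry of $M_t$ with probability at least
$1-2Te^{-\ell}$.
\end{lemma}

\section{Conclusions}

The benefit of forced exploration in lifelong RL follows from counting trials
against successes, together with Hoeffding's inequality. The proof needs each task
to be long enough for a complete sweep. It would be interesting to know what can
be achieved with shorter tasks, where partial explorations of unidentified MDPs
must be combined.

\begin{thebibliography}{99}\small
\bibitem[Brunskill and Li(2013)]{BL13}
E.~Brunskill and L.~Li. Sample complexity of multi-task reinforcement learning.
In \emph{UAI}, 2013. arXiv:1309.6821.
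\bibitem[Brunskill and Li(2015)]{BL15}
E.~Brunskill and L.~Li. The online coupon-collector problem and its application
to lifelong reinforcement learning. arXiv:1506.03379, 2015.
\bibitem[Chen et~al.(2022)]{CHJLW22}
X.~Chen, J.~Hu, C.~Jin, L.~Li, and L.~Wang. Understanding domain randomization for
sim-to-real transfer. In \emph{ICLR}, 2022. arXiv:2110.03239.
\bibitem[Freedman(1973)]{F73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with
the Poisson approximation as a by-product. \emph{Annals of Probability},
1:910--925, 1973.
\bibitem[Guo and Brunskill(2015)]{GB15}
Z.~Guo and E.~Brunskill. Concurrent PAC RL. In \emph{AAAI}, 2015.
\bibitem[Helmbold et~al.(2000)]{HLL00}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting.
\emph{Information and Computation}, 161:85--139, 2000.
\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
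\emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem[Kearns and Singh(2002)]{KS02}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.
\bibitem[Li et~al.(2011)]{LLWS11}
L.~Li, M.~L. Littman, T.~J. Walsh, and A.~L. Strehl. Knows what it knows: a
framework for self-aware learning. \emph{Machine Learning}, 82:399--443, 2011.
\bibitem[Mutti and Tamar(2024)]{MT24}
M.~Mutti and A.~Tamar. Test-time regret minimization in meta reinforcement
learning. In \emph{ICML}, 2024. arXiv:2406.02282.
\bibitem[Nguyen and Mehta(2023)]{NM23}
Q.~Nguyen and N.~A. Mehta. Adversarial online multi-task reinforcement learning.
In \emph{ALT}, 2023. arXiv:2301.04268.
\end{thebibliography}

\setcounter{secnumdepth}{2}
\appendix

\section{Proofs for Forced Exploration}\label{app:fe}

\subsection{The Counting Lemma}

\begin{lemma}\label{lem:count}
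Let $J_i\le I_i$ be finitely many $\{0,1\}$-valued variables, marking successes
and trials, with sums $J$ and $I$. Suppose that, for a filtration $(\F_i)$ and some
$p>0$, $I_i$ is $\F_{i-1}$-measurable, $J_i$ is $\F_i$-measurable, and
$\E[J_i\mid\F_{i-1}]\ge pI_i$. Then $\E I\le\E J/p$, and
$\Prob\{I\ge2(J+\lambda)/p\}\le e^{-\lambda}$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
Summing the hypothesis gives the first claim. Since $e^{-J_i}\le1-J_i/2$, we have
$\E[e^{-J_i}\mid\F_{i-1}]\le e^{-pI_i/2}$. Hence $\E e^{pI/2-J}\le1$, and Markov's
inequality gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fe}}

\begin{proof}
Subtract $\rho_0$ from every cost, which leaves the regret unchanged. At most $C^*$
probes discover a type, and the benchmark pays for these. The other nonzero costs
come from at most $X$ skips and at most $Z$ probes. This proves the regret bound.

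Call a round a trial if its type is undiscovered, and a success if it is also
probed. Given everything before the coin toss, a trial succeeds with probability
at least $T^{-\alpha}$. There are $X$ trials and at most $C^*$ successes, so
Lemma~\ref{lem:count} gives both bounds on $X$. Finally,
$\E Z\le\int_0^Tt^{-\alpha}dt$ and
$\E e^Z\le\prod_t(1+2t^{-\alpha})\le e^{2\E Z}$. Thus $Z\le2\E Z+\lambda$ except
with probability $e^{-\lambda}$.
\end{proof}

\section{Proofs for Lifelong Sample Complexity}\label{app:llrl}

The inequality of \citet{H63} states that the mean of $j$ independent variables,
each confined to an interval of length $b$, exceeds its expectation by $x$ or more
with probability at most $e^{-2jx^2/b^2}$.

The decision to record an outcome precedes the outcome. So, from any stopping time
on, the outcomes that a given kind of routine records at a given pair in a given
MDP can be regarded as an initial segment of an i.i.d.\ sequence. Let $\bar z$ be
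the average of the first $j$ terms of that sequence, and $\theta$ its expectation.
For $u\in[-1,1]^{S+1}$, the inner product of $u$ with an outcome lies in an
interval of length $3$. Therefore
\begin{equation}\label{eq:scalar}
\Prob\{\langle u,\bar z-\theta\rangle\ge x\}\le e^{-2jx^2/9}.
\end{equation}
The vector $\bar z-\theta$ is supported on at most $N+1$ fixed coordinates. A union
bound over their signs, with $2^{N+1}e^{-2N\ell}\le e^{-\ell}$, yields
\begin{equation}\label{eq:l1}
\Prob\{\|\bar z-\theta\|_1\ge x\}\le e^{-\ell}
\qquad\text{whenever } j\ge9N\ell/x^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:attempt}}

\begin{proof}
Consider a well-guided attempt, and put $f=(1-\tau/L)_+\in[0,1]$. By Assumption~2,
some policy has true expectation $\E f\ge1-D/L=2/3$. Under any policy, the true and
modeled trajectories can be coupled so that each step before $\min\{\tau,L\}$
separates them with probability at most $\beta/2$. The two expectations of $f$ thus
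differ by at most $L\beta/2\le1/12$. Hence the chosen policy has
\[
\Prob\{\tau<L\}\ge\E f\ge\tfrac23-\tfrac2{12}=\tfrac12 .
\]
Apply Lemma~\ref{lem:count} with the well-guided attempts as trials, $p=1/2$ and
$\lambda=\ell$. On the event in question, $I=8w\ge4(J+\ell)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:knockout}}

\begin{proof}
There are fewer than $T$ duels, and the entry of $M_t$ is returned if it wins all
those it enters. Condition on the start of such a duel. The entry can lose on time
only as champion. In that case the attempts are well guided, so by
Lemma~\ref{lem:attempt} with $w=n$ this has probability at most $e^{-\ell}$.

At the chosen pair, let $\theta$ be the true mean, $v$ this entry's reference and
$v'$ its opponent's. Accuracy and Assumption~1 give $\|v-\theta\|\le\Gamma/8$ and
$\|v'-v\|>3\Gamma/4$. Put $u=(v'-v)/\|v'-v\|$. If the sample mean $\bar z$ is at
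least as near to $v'$ as to $v$, then $\langle u,\bar z-v\rangle\ge3\Gamma/8$, and so
$\langle u,\bar z-\theta\rangle\ge\Gamma/4$. By \eqref{eq:scalar}, this has
probability at most $e^{-n\Gamma^2/72}\le e^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $H<48CDn$, there are only $HT=O(\rho_0T\ell)$ steps in all. So assume
$24CDn\le H/2$.

\paragraph{The routines work.}
Call task $t$ \emph{clean} if its sweep, if any, returns a model accurate for
$M_t$, and its knockout, if any, returns the entry of $M_t$ when there is one.
Suppose all earlier tasks were clean. Accurate models of one MDP are within
$\Gamma/4$ at every pair, while those of different MDPs are more than $3\Gamma/4$
apart at some pair. So the library has one entry for each MDP swept so far, holding
exactly the models from that MDP's sweeps. In particular it has at most $C$
entries, and a knockout and a sweep together fit into $H$ steps.

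By Lemma~\ref{lem:knockout}, the knockout spoils task $t$ with probability at most
$2Te^{-\ell}$. Since $m\ge9N\ell/\beta^2$, \eqref{eq:l1} shows that, except with
probability $SAe^{-\ell}$, the sweep's estimate is accurate at every pair that
receives $m$ outcomes. On that event all its attempts are well guided. The sweep
needs $SAm$ successes, so by Lemma~\ref{lem:attempt} giving up adds at most
$e^{-\ell}$ to the failure probability. Summing over the first unclean task, all
tasks are clean except with probability $T(2T+SA+1)e^{-\ell}$.

\paragraph{Committed policies are $\epsilon$-optimal.}
Take the at most $T$ MDPs that occur, in order of first appearance. For each of
them and each pair, apply \eqref{eq:l1} with $x=1/(2B)$ to the first $km$ outcomes
recorded by sweeps. Suppose that all tasks are clean and that none of these
deviations occurs, which excludes a further probability $TSAe^{-\ell}$. Then the
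average $(\hat P,\hat R)$ of an entry's first $k$ models is within $1/(2B)$ in
$\ell_1$, at every pair, of the transitions and rewards $(P,R)$ of its MDP. For any
stationary policy, the two value functions satisfy
\[
\hat V-V=(\hat R-R)+\gamma(\hat P-P)V+\gamma\hat P(\hat V-V).
\]
Hence $(1-\gamma)\|\hat V-V\|_\infty\le\vmax/(2B)$, that is,
$\|\hat V-V\|_\infty\le\epsilon/2$. An optimal policy of the average is therefore
$\epsilon$-optimal in that entry's MDP. The probabilities excluded so far total at
most $5SAT^2e^{-\ell}=\delta/2$.

\paragraph{Counting mistakes.}
Apply Theorem~\ref{thm:fe} to the coins, with heads as probes, $\alpha=1/2$ and
$\lambda=\ln(4/\delta)$. Except with probability $\delta/2$, at most
\[
X+Z\le2\sqrt T(C+\lambda)+4\sqrt T+\lambda
\]
tasks either show heads or have an MDP that has not yet met heads. In every other
task, $M_t$ has an entry and the knockout returns it. If that entry holds fewer than
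$k$ models, it gains one; this happens at most $C(k-1)$ times in all. Otherwise the
agent commits to an $\epsilon$-optimal policy within $24CDn$ steps and makes no
further mistake in that task. The total number of mistakes is thus at most
\[
24CDnT+H(X+Z)+C(k-1)H .
\]
Here $n=O(\ell/\Gamma^2)$. Since $m\ge H/(96SAD)$, we also have
$(k-1)H\le36NB^2\ell H/m=O(\zeta\ell)$.
\end{proof}

\section{Comparison with the Printed Statements}\label{app:printed}

The proofs above do not use this appendix. It explains the terms that we display
and \citet{BL15} do not.

\paragraph{A term depending on $\epsilon$ is necessary.}
Take one state, $\gamma=1/2$, and two actions with Bernoulli rewards of means
$\frac12\pm2\epsilon$. Let $M^i$ be the MDP in which action $i$ is the worse one,
and let $\Mset$ be $\{M^1\}$ or $\{M^2\}$, with $C=D=\Gamma=1$. Fix any algorithm.
In $M^i$, a step at which action $i$ has conditional probability at least $1/2$
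loses at least $2\epsilon$ in value, so it is a mistake. Let $E_i$ be the event that
there are at least $HT/2$ such steps. Every run lies in $E_1\cup E_2$, and the laws
$\Prob_1,\Prob_2$ of the run in the two MDPs are within $4\epsilon HT$ in total
variation. For $\epsilon=1/(12HT)$ this gives $\Prob_1(E_1)+\Prob_2(E_2)\ge2/3$. So
in one of the two instances there are at least $HT/2$ mistakes with probability at
least $1/3$. For $H=T\to\infty$ and $\delta=1/4$, this is $T^2/2$, whereas
\eqref{eq:original} is $\tilde O(T^{3/2})$ even if it hides powers of
$\ln(1/\epsilon)$.

\paragraph{The factor $D$ in the task length.}
Lemmas~5 and~6 of \citet{BL15} require $H$ of order $SADm$, with $m$ of order
$N\log(SAT/\delta)\max\{\Gamma^{-2},D^2\}$. This is our Assumption~3. Full
exploration does need the factor $D$. Take two states such that every action leads
from the first to the second with probability $1/D$, and from the second straight
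back. Trying each action $m$ times in the second state then takes $\Omega(ADm)$
steps in expectation.

\paragraph{The cost of probing.}
Their Theorem~2 states the high-probability regret bound
$C^*\rho_3(T^\alpha\ln(C^*/\delta)+1)$ for every $\alpha\in(0,1)$. With a single
type, costs $(\rho_0,\rho_1,\rho_2,\rho_3)=(0,1,1,2)$ and $\alpha=1/4$, that bound
is $O(T^{1/4})$. The regret, however, is $Z-1$, which concentrates around
$\frac43T^{3/4}$. The term in $Z$ in Theorem~\ref{thm:fe} therefore cannot be
dropped. It does not change the rate at $\alpha=1/2$.

\end{document}
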